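# Exact Penalty Thresholds and Global Optimality for RED-PSM

Claude

*Autonomous unpublished manuscript*

**Abstract.** RED-PSM recovers a dynamic object from undersampled data by applying a bi-convex ADMM to a low-rank factorization with regularization by denoising. Its existing guarantee is subsequential convergence to a first-order stationary point. That guarantee requires an exact denoising subproblem and a penalty $\beta>2L$, where $L$ is the smoothness constant of the regularization term. We determine the exact penalty threshold, both for this nominal algorithm and for the efficient version that calls the denoiser once per iteration. For nonexpansive denoisers the thresholds are $\frac{\sqrt{13}-1}{3}L\approx0.87L$ and $\frac{2}{\sqrt3}L\approx1.15L$. Below them, we construct runs that oscillate forever. Above them, the whole sequence converges whenever the regularizer is definable. For a smooth denoiser satisfying a nondegeneracy condition, the limit from almost every initialization is second-order stationary. It is a global minimizer if the regularizer is convex and the model order equals the dimension of the temporal basis.

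## I. Introduction

Dynamic tomography and dynamic MRI must reconstruct a moving object from very few measurements per time frame. The RED-PSM method of Iskender, Klasky and Bresler [1] addresses this with two priors: a partially separable model (PSM) and regularization by denoising (RED) [2].

Let $\lambda$ be the regularization weight, $L_D$ the Lipschitz constant of the denoiser, and $L=\lambda(1+L_D)$. The main theorem of [1] concerns a strongly passive denoiser that obeys the RED gradient rule. It states that for $\beta>2L$ the objective values converge and all accumulation points are stationary.

Three questions remain. The theorem does not cover the efficient denoising step used in practice. It does not say how small $\beta$ can be. It also allows the algorithm to end at a saddle point. This paper addresses all three without changing the algorithms.

### A. Proposed Approach

The two factor updates decrease the augmented Lagrangian by at least $\beta/4$ times the squared change in the *product* of the factors. We keep this term and combine it with inequalities relating three consecutive denoiser inputs. The result is a Lyapunov function valid on a larger range of penalties. A $2\times2$ example, in which the two factors share a slow oscillation almost equally, shows that the constant obtained from this term is optimal.

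The Lyapunov function also bounds the objective from above. This makes strict saddles unstable throughout the same range of penalties.

### B. Previous Work

*1) Non-convex ADMM:* The analysis in [1] builds on [4], [5]. Multi-affine and nonlinear constraints, in some cases with linearized steps, are treated in [6]–[9] for sufficiently large penalties. The recent multi-affine theorem in [10] assumes a $\mu$-strongly convex last block. For an identity constraint matrix it requires $\beta\ge4L^2/\mu\ge4L$.

The closest tight analysis is that of Themelis and Patrinos [11]. In our notation their condition is $\beta>\max\{L,2\lambda(L_D-1)\}$, and the bound $L$ cannot be lowered for their problem class. It applies to two-block ADMM, which here would require a global minimization over both factors jointly. We show that alternating over the factors permits $\beta<L$ when $L_D<3$.

Our Lyapunov construction uses ideas from integral quadratic constraints [12] and smooth interpolation [13]. The passage to whole-sequence convergence is the standard Kurdyka–Łojasiewicz (KL) argument [14], [15]. Constructing a cycle first and then interpolating a function through it is an idea used for momentum methods in [16].

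*2) Saddle points and global optimality:* Stable-manifold arguments give saddle avoidance for gradient methods [17], alternating minimization [18], and linearized or Bregman ADMM with linear constraints [19], [20]. We follow that strategy. Here, however, the constraint is bilinear, there are no proximal terms, and the iteration map can be singular.

The relation between second-order points of a factorization and the associated convex problem is well studied [21]–[23]. Our final optimality estimate is a calculation of that known type. What is new is that RED-PSM reaches such points.

### C. Contributions

**1.** We prove convergence of both RED-PSM algorithms above explicit thresholds, which are smaller than $2L$ for every $L_D$. Strong passivity is weakened to lower boundedness of the regularizer.

**2.** We prove that both thresholds are exact for every $L_D>0$, even for strongly passive denoisers and initializations of the form used in [1].

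**3.** On the whole convergent range, we prove second-order and global optimality guarantees for almost every initialization.

## II. Problem Statement

### A. Variational Formulation

The object is a matrix $f\in\mathbb R^{n\times P}$ whose columns are time frames. The measurements are $g$, and $R$ is any linear measurement operator. Matrix norms are Frobenius unless marked otherwise.

The PSM is $X=\Lambda\Psi^T$ with $\Psi=UZ$, where $\Lambda\in\mathbb R^{n\times K}$, $Z\in\mathbb R^{d\times K}$ and $K\le d$. Without loss of generality, the fixed temporal basis $U\in\mathbb R^{P\times d}$ has orthonormal columns. Write $\theta=(\Lambda,Z)$. For $\lambda,\xi>0$, the problem is to minimize

$$H(f,\theta)=\|RX-g\|^2+\lambda\rho(f)+\xi\|\theta\|^2\quad\text{subject to } f=X. \tag{1}$$

Equivalently, we minimize $J(\theta)=H(X,\theta)$. For a matrix argument, the regularizer $\rho:\mathbb R^n\to\mathbb R$ is summed over frames, and the denoiser $D:\mathbb R^n\to\mathbb R^n$ acts on each frame.

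### B. The Two Algorithms

The augmented Lagrangian is

$$\mathcal L_\beta=H(f,\theta)+\beta\langle\gamma,X-f\rangle+\tfrac\beta2\|X-f\|^2 .$$

Iteration $i$ begins with two *factor steps*, which minimize $\mathcal L_\beta$ over $\Lambda$ and then over $Z$. They produce $\theta_i$ and $X_i$. The $f$-step is then one of

$$f_i=\arg\min_f\big\{\lambda\rho(f)+\tfrac\beta2\|X_i+\gamma_{i-1}-f\|^2\big\}\qquad\textbf{(Algorithm 1)},$$

$$f_i=\frac{\lambda D(f_{i-1})+\beta(X_i+\gamma_{i-1})}{\lambda+\beta}\qquad\textbf{(Algorithm 2)}.$$

Finally, $\gamma_i=\gamma_{i-1}+X_i-f_i$. These are Algorithms 1 and 2 of [1], and the efficient step comes from [2], [3]. The initialization in [1] has $f_0=X_0$. We allow any $f_0$.

## III. Convergence Analysis

**Definition 1 (Stationary solution).** A point $(\theta,f,\gamma)$ is a stationary solution of (1) if $f=X$, $\beta\gamma=\lambda\nabla\rho(f)$ and $\nabla J(\theta)=0$.

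This is the definition of [1], with the parametrization $\Psi=UZ$ made explicit.

**Definition 2 (Admissible denoiser).** The denoiser is admissible with constant $L_D>0$ if it is $L_D$-Lipschitz, $\nabla\rho(x)=x-D(x)$, and $\rho$ is bounded below.

The denoisers of [1] are admissible. Indeed, strong passivity, $\|D(x)\|\le\|x\|$, gives $\rho(x)-\rho(0)=\int_0^1\langle tx-D(tx),x\rangle\,dt\ge0$.

We call $\rho$ *definable* if it is definable in an o-minimal structure over the real field [14]. This includes all functions built from finitely many arithmetic operations, maxima, exponentials and logarithms, and hence the usual network potentials.

The two thresholds are

$$\beta_1=\lambda\max\Big\{2(L_D-1),\ \frac{\sqrt{13}-1}{3}(1+L_D)\Big\}, \tag{2}$$

$$\beta_2=\lambda\max\Big\{2(L_D-1),\ \frac{L_D-1+\sqrt{(L_D-1)^2+12(1+L_D)^2}}{3}\Big\}. \tag{3}$$

**Theorem 1.** *Let $D$ be admissible, $j\in\{1,2\}$ and $\beta>\beta_j$. From every initialization, Algorithm $j$ has the following properties.*

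*(i) The iterates are bounded, $H(f_i,\theta_i)$ converges, and every accumulation point is a stationary solution with this limiting value. Moreover,*
$$\sum_i\big(\|\nabla J(\theta_i)\|^2+\|X_i-f_i\|^2\big)<\infty .$$

*(ii) If $\rho$ is definable, then $(\theta_i,f_i,\gamma_i)$ has finite length and converges to a single stationary solution $(\theta^*,f^*,\gamma^*)$.*

The following table compares the lower bounds on $\beta/\lambda$.

| | $L_D=0.5$ | $L_D=1$ | $L_D=2$ | $L_D=5$ |
|---|---|---|---|---|
| Algorithm 1, from [1] | 3 | 4 | 6 | 12 |
| Algorithm 1, Theorem 1 | 1.30 | 1.74 | 2.61 | 8 |
| Algorithm 2, Theorem 1 | 1.57 | 2.31 | 3.81 | 8.39 |

Neither threshold can be lowered.

**Theorem 2.** *Let $\lambda,\xi,L_D>0$, $j\in\{1,2\}$ and $0<\beta<\beta_j$. There is an instance of (1) with $n\le2$, $P=2$, $K=1$, diagonal $R$, and a piecewise linear, strongly passive denoiser admissible with constant $L_D$, for which the following holds. From some initialization with $f_0=X_0$, Algorithm $j$ is uniquely defined and bounded, but has an accumulation point with $f\ne X$.*

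We next consider the quality of the limit. Some initializations must be excluded, because $Z_0=0$ keeps both factors at zero forever.

**Definition 3 (Nondegenerate denoiser).** The denoiser is nondegenerate for Algorithm 1 if, for almost every $x$, neither $1$ nor $1-\beta/\lambda$ is an eigenvalue of its Jacobian at $x$. It is nondegenerate for Algorithm 2 if its Jacobian is invertible almost everywhere.

Each Jacobian has at most $n$ eigenvalues, so only countably many numbers can be eigenvalues on a set of positive measure. Hence $D-\epsilon\,\mathrm{Id}$ is nondegenerate for all but countably many $\epsilon$. This change only adds $\frac\epsilon2\|x\|^2$ to $\rho$.

For convex $\rho$, let $f^\circ$ be a solution of the convex problem

$$\min_{f=YU^T,\ Y\in\mathbb R^{n\times d}}\ \|Rf-g\|^2+\lambda\rho(f)+2\xi\|f\|_* . \tag{4}$$

Its value $J^\circ$ satisfies $J^\circ\le\min J$, because $2\|\Lambda\Psi^T\|_*\le\|\theta\|^2$. Note that $\rho$ is convex whenever $L_D\le1$.

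**Theorem 3.** *In the setting of Theorem 1(ii), let $d\le n$ and let $D$ be nondegenerate for Algorithm $j$. For Lebesgue-almost every $(Z_0,f_0,\gamma_0)$, the following hold.*

*(i) If $D$ is $C^1$, then $\nabla^2J(\theta^*)\succeq0$.*

*(ii) If $\rho$ is convex and $K=d$, then $\theta^*$ is a global minimizer of $J$ and $f^*$ solves (4). Here $D$ need not be $C^1$.*

*(iii) If $\rho$ is convex and $D$ is $C^1$, then for any $K\le d$,*
$$J(\theta^*)-J^\circ\le L_F\,\sigma_K(f^*)\,\|f^\circ\|_*\le\frac{L_F\|f^*\|_*\|f^\circ\|_*}{K},$$
*where $L_F=2\|R\|_{\rm op}^2+L$ and $\sigma_K$ is the $K$-th largest singular value.*

The proofs are in Sections A–C of the Supplementary Material.

**Remarks:**

1) The thresholds are worst-case over measurement operators. A particular Radon geometry may allow a smaller penalty. We make no claim at $\beta=\beta_j$.

2) Theorem 3 holds with probability one after an arbitrarily small Gaussian perturbation of any $(Z_0,f_0,\gamma_0)$, including a projection-domain initialization.

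3) As in the theorem of [1], the factor steps are exact and the gradient rule is assumed.

## IV. Conclusions

We found the exact penalty thresholds of the nominal and efficient RED-PSM algorithms. Above them, under the conditions of Theorem 3, almost every run avoids strict saddles. For a convex regularizer, choosing $K=d$ gives global optimality. Inexact factor steps and denoisers that are not gradient fields remain to be analyzed.

## References

[1] B. Iskender, M. L. Klasky, Y. Bresler, "RED-PSM: Regularization by denoising of factorized low rank models for dynamic imaging," arXiv:2304.03483.

[2] Y. Romano, M. Elad, P. Milanfar, "The little engine that could: Regularization by denoising (RED)," *SIAM J. Imaging Sci.*, 2017.

[3] E. T. Reehorst, P. Schniter, "Regularization by denoising: Clarifications and new interpretations," *IEEE Trans. Comput. Imaging*, 2019.

[4] D. Hajinezhad, Q. Shi, "Alternating direction method of multipliers for a class of nonconvex bilinear optimization: Convergence analysis and applications," *J. Global Optim.*, 2018.

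[5] Y. Wang, W. Yin, J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Sci. Comput.*, 2019.

[6] W. Gao, D. Goldfarb, F. E. Curtis, "ADMM for multiaffine constrained optimization," *Optim. Methods Softw.*, 2020.

[7] L. T. K. Hien, D. Papadimitriou, "Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints," arXiv:2201.07657.

[8] L. El Bourkhissi, I. Necoara, "Convergence rates for an inexact linearized ADMM for nonsmooth nonconvex optimization with nonlinear equality constraints," arXiv:2503.01060.

[9] A. Awari, N. Gillis, A. Vandaele, "Alternating direction method of multipliers for nonlinear matrix decompositions," arXiv:2512.17473.

[10] Y. Chao, M. Ciebielski, J. Etesami, M. Khadiv, "Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem," arXiv:2603.11919.

[11] A. Themelis, P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, 2020.

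[12] L. Lessard, B. Recht, A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[13] A. B. Taylor, J. M. Hendrickx, F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[14] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, 1998.

[15] J. Bolte, S. Sabach, M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, 2014.

[16] B. Goujaud, A. Taylor, A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[17] J. D. Lee et al., "First-order methods almost always avoid strict saddle points," *Math. Program.*, 2019.

[18] Q. Li, Z. Zhu, G. Tang, "Alternating minimizations converge to second-order optimal solutions," *ICML*, 2019.

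[19] M. Hong, M. Razaviyayn, J. D. Lee, "Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks," *ICML*, 2018.

[20] S. Li, Z. Zhu, Q. Li, "Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization," arXiv:2606.28307.

[21] F. Bach, J. Mairal, J. Ponce, "Convex sparse matrix factorizations," arXiv:0812.1869.

[22] W. Ha, H. Liu, R. F. Barber, "An equivalence between critical points for rank constraints versus low-rank factorizations," *SIAM J. Optim.*, 2020.

[23] W. Ouyang, T. K. Pong, M.-C. Yue, "Burer-Monteiro factorizability of nuclear norm regularized optimization," arXiv:2505.00349.

[24] Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

## Supplementary Material

### A. Proof of Theorem 1

Set $s=\lambda/\beta$ and $\varphi=s\rho$, and define

$$u_i=f_i-f_{i-1},\qquad v_i=\gamma_i-\gamma_{i-1}=X_i-f_i,\qquad p_i=s\big(D(f_i)-D(f_{i-1})\big).$$

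Both thresholds imply $s(L_D-1)<\frac12$, so the $f$-subproblem of Algorithm 1 is strongly convex. Given the dual update, the $f$-step is equivalent to

$$\gamma_i=\begin{cases}s(f_i-D(f_i))=\nabla\varphi(f_i)&\text{in Algorithm 1},\\ s(f_i-D(f_{i-1}))=\nabla\varphi(f_i)+p_i&\text{in Algorithm 2}.\end{cases} \tag{5}$$

For $i\ge2$ this gives $v_i=su_i-p_i$ and $v_i=su_i-p_{i-1}$, respectively. Put $\delta_i^2=\|\theta_i-\theta_{i-1}\|^2+\|u_i\|^2$ and $r_i=\delta_i+\delta_{i-1}$. Then

$$\|v_i\|+\|\gamma_i-\nabla\varphi(f_i)\|\le Cr_i . \tag{6}$$

Here $C$ and $\eta$ denote positive constants that may change from line to line.

In Lemmas 4–7 we also allow *idle* iterations, which skip both factor steps and keep $\theta_i=\theta_{i-1}$. The constants in those lemmas do not depend on the run. The proof has three steps:

1. Correct the augmented Lagrangian by a telescoping term so that it decreases.
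2. Show that the corrected function dominates $J$.
3. Bound $\nabla J$ by the increments and pass to the limit.

Write $\mathcal L_i$ for the value of $\mathcal L_\beta$ after iteration $i$.

**Lemma 4.** *For $i\ge2$, we have $\mathcal L_i-\mathcal L_{i-1}\le-\xi\|\theta_i-\theta_{i-1}\|^2-\beta E_i$, where*

$$E_i=\tfrac14\|u_i+v_i-v_{i-1}\|^2+\tfrac12\|u_i\|^2+\langle u_i,v_i\rangle-\|v_i\|^2-\big[\varphi(f_i)-\varphi(f_{i-1})-\langle\gamma_{i-1},u_i\rangle\big].$$

*Proof.* Let $\Delta_1,\Delta_2$ be the changes in $X$ made by the two factor steps. Each step minimizes a quadratic exactly. Together they therefore decrease $\mathcal L_\beta$ by at least

$$\xi\|\theta_i-\theta_{i-1}\|^2+\tfrac\beta2\big(\|\Delta_1\|^2+\|\Delta_2\|^2\big)\ge\xi\|\theta_i-\theta_{i-1}\|^2+\tfrac\beta4\|X_i-X_{i-1}\|^2 .$$

This also holds for an idle iteration, and $X_i-X_{i-1}=u_i+v_i-v_{i-1}$.

Since $X_i-f_{i-1}=u_i+v_i$, the $f$-step and dual update change $\mathcal L_\beta/\beta$ by

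$$\varphi(f_i)-\varphi(f_{i-1})+\langle\gamma_{i-1}+v_i,v_i\rangle+\tfrac12\|v_i\|^2-\langle\gamma_{i-1},u_i+v_i\rangle-\tfrac12\|u_i+v_i\|^2 .$$

Expanding gives the claim. ∎

The next lemma is a form of the standard smooth interpolation inequality [13]. It bounds the trapezoid error

$$T(x,y)=\varphi(y)-\varphi(x)-\tfrac12\langle\nabla\varphi(x)+\nabla\varphi(y),y-x\rangle .$$

**Lemma 5.** *Suppose that $\nabla\varphi-\mu\,\mathrm{Id}$ is $\kappa$-Lipschitz, and let $0<\kappa<\ell$. For $u=y-x$ and $v=\nabla\varphi(y)-\nabla\varphi(x)$,*

$$2|T(x,y)|+\frac{\ell-\kappa}{2}\|u\|^2\le\frac{\ell^2\|u\|^2-\|v-\mu u\|^2}{2\ell}.$$

*Proof.* The function $\varphi-\frac{\mu-\kappa}2\|\cdot\|^2$ is convex and has a $2\kappa$-Lipschitz gradient. Its gradient increment is $e=v-(\mu-\kappa)u$. Its two Bregman distances between $x$ and $y$ are $\frac12\langle e,u\rangle\pm T(x,y)$, and each is at least $\|e\|^2/(4\kappa)$ [24, Thm. 2.1.5]. This is the claim with $\ell=\kappa$. The derivative of the right side with respect to $\ell$ is at least $\frac12\|u\|^2$. ∎

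The thresholds arise in the following lemma.

**Lemma 6.** *If $\beta>\beta_j$, there is a function $S$ such that $S_i=S(f_i,f_{i-1},f_{i-2})$ satisfies*

$$|S_i|\le C\big(\|u_i\|^2+\|u_{i-1}\|^2\big),\qquad E_i\ge\eta\|u_i\|^2+S_i-S_{i-1}\quad(i\ge3).$$

*Proof.* We omit the index $i$ and mark the index $i-1$ by a prime. For a sequence $x$, put $\bar x=(x+x')/2$ and $\tilde x=(x-x')/2$.

Write $\simeq$ and $\gtrsim$ for equality and inequality up to a difference $S_i-S_{i-1}$, where $S_i$ has the form and size in the statement. Every quantity of that form and size is $\simeq$ its own delay. In particular, for $x,y$ among $u,v,p,p'$,

$$\langle x,y\rangle\simeq\langle\bar x,\bar y\rangle+\langle\tilde x,\tilde y\rangle,\qquad\langle\bar x,\tilde y\rangle\simeq-\langle\tilde x,\bar y\rangle . \tag{7}$$

Let $T=T(f_{i-1},f_i)$ and $\Omega=\langle\bar u,\tilde v\rangle$. We must show that $E\gtrsim\eta\|u\|^2$.

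**Part 1: Algorithm 1.** Let $b=(1+\sqrt{13})/4$, so that $b^2=\frac b2+\frac34$. The condition $\beta>\beta_1$ says that $[s-sL_D,\,s+sL_D]\subset(-\frac12,b)$. Apply Lemma 5 with $\mu$ and $\ell$ equal to the midpoint and half-length of $(-\frac12,b)$. With

$$Q(u,v)=\frac{\langle v+u/2,\ bu-v\rangle}{b+1/2},\qquad T^{(2)}=T(f_{i-2},f_i),$$

we obtain

$$|T|\le\tfrac32Q(u,v)-\eta\|u\|^2,\qquad|T^{(2)}|\le2Q(\bar u,\bar v). \tag{8}$$

The bracket in Lemma 4 equals $T+\frac12\langle u,v\rangle$. Thus (7) gives

$$E\simeq\big[\tfrac34\|\bar u\|^2+\tfrac12\langle\bar u,\bar v\rangle-\|\bar v\|^2\big]+\big[\tfrac34\|\tilde u\|^2+\tfrac32\langle\tilde u,\tilde v\rangle\big]+\Omega-T. \tag{9}$$

By direct expansion, $T^{(2)}=T+T'+\frac12(\langle v',u\rangle-\langle v,u'\rangle)\simeq2T-2\Omega$. Since $1<b<\frac32$, (7) and (8) give

$$\begin{aligned}\Omega-T&\simeq(3-2b)(\Omega-T)-(b-1)T^{(2)}\\&\gtrsim(3-2b)\Omega-(2b-\tfrac12)Q(\bar u,\bar v)-\tfrac32Q(\tilde u,\tilde v)+\eta\|u\|^2 .\end{aligned}$$

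Put $x=b\bar u-\bar v$ and $y=\tilde v+\tilde u/2$. We have the identities

$$\tfrac34\|\bar u\|^2+\tfrac12\langle\bar u,\bar v\rangle-\|\bar v\|^2-(2b-\tfrac12)Q(\bar u,\bar v)=\frac{(b-1)\|x\|^2}{b+1/2},$$

$$\tfrac34\|\tilde u\|^2+\tfrac32\langle\tilde u,\tilde v\rangle-\tfrac32Q(\tilde u,\tilde v)=\frac{\frac32\|y\|^2}{b+1/2}.$$

Also $\langle x,y\rangle\simeq(b+\frac12)\Omega$ by (7). Substituting in (9),

$$(b+\tfrac12)\big(E-\eta\|u\|^2\big)\gtrsim(b-1)\|x\|^2+(3-2b)\langle x,y\rangle+\tfrac32\|y\|^2 .$$

The right side is nonnegative, because $(3-2b)^2<0.49<0.9<6(b-1)$.

**Part 2: Algorithm 2.** Choose $\ell>sL_D$ such that

$$b:=s+\ell\ge\tfrac12,\qquad\ell<s+\tfrac12,\qquad c_0:=\tfrac34+\tfrac{s-\ell}2-b^2>0. \tag{10}$$

At $\ell=sL_D$, the last two inequalities are exactly the condition $\beta>\beta_2$. So a slightly larger $\ell$ works if $s(1+L_D)\ge\frac12$. Otherwise $\ell=\frac12-s$ works.

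Now let $Q(u,p)=(\ell^2\|u\|^2-\|p\|^2)/(2\ell)$ and $q=p'=su-v$. Lemma 5 with $\mu=s$ gives $|T|\le\frac32Q(u,p)-\eta\|u\|^2$ and $Q(\bar u,\bar p)\ge0$. Since $\|p\|^2\simeq\|q\|^2$ and $\|\bar p\|^2\simeq\|\bar q\|^2$,

$$\begin{aligned}-T&\ge\eta\|u\|^2-\tfrac32Q(u,p)-(2b-1)Q(\bar u,\bar p)\\&\simeq\eta\|u\|^2-(2b+\tfrac12)Q(\bar u,\bar q)-\tfrac32Q(\tilde u,\tilde q).\end{aligned} \tag{11}$$

By (5), the bracket in Lemma 4 equals $T+\frac12\langle su-p,u\rangle-\langle q,u\rangle$. Hence

$$E+T=\tfrac14\|u+2\tilde v\|^2+\tfrac{1+s}2\|u\|^2+\tfrac12\langle u,p\rangle-\|v\|^2 .$$

Using (7) and $\langle\bar u,\tilde q\rangle\simeq-\Omega$, we find

$$\tfrac12\langle u,p\rangle\simeq\tfrac12\langle u',q\rangle\simeq\tfrac12\langle\bar u,\bar q\rangle-\tfrac12\langle\tilde u,\tilde q\rangle-\Omega .$$

The terms in $\Omega$ therefore cancel, leaving

$$E+T\simeq\big[(\tfrac34+\tfrac s2)\|\bar u\|^2+\tfrac12\langle\bar u,\bar q\rangle-\|s\bar u-\bar q\|^2\big]+\big[(\tfrac34+\tfrac{3s}2)\|\tilde u\|^2-\tfrac32\langle\tilde u,\tilde q\rangle\big].$$

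Adding (11) and completing squares gives

$$E-\eta\|u\|^2\gtrsim c_0\|\bar u\|^2+\frac{s+1/4}{\ell}\|\bar q+\ell\bar u\|^2+\tfrac32\big(s+\tfrac12-\ell\big)\|\tilde u\|^2+\frac3{4\ell}\|\tilde q-\ell\tilde u\|^2 .$$

All four terms are nonnegative by (10). ∎

Define $V_i=\mathcal L_i+\beta S_i$ for $i\ge2$. Lemmas 4 and 6 give

$$V_i\le V_{i-1}-\eta\delta_i^2\qquad(i\ge3). \tag{12}$$

**Lemma 7.** *For $i\ge2$, we have $J(\theta_i)\le V_i\le J(\theta_i)+Cr_i^2$.*

*Proof.* Since

$$\mathcal L_i-J(\theta_i)=\beta\big[\varphi(f_i)+\langle\gamma_i,v_i\rangle+\tfrac12\|v_i\|^2-\varphi(f_i+v_i)\big],$$

smoothness of $\varphi$ and (6) give $|V_i-J(\theta_i)|\le Cr_i^2$.

For the lower bound, continue the run after iteration $i$ using only idle iterations. Then $u_k=v_{k-1}-v_k$ for $k>i$. We claim that $\sum_k\|u_k\|^2<\infty$. In Algorithm 1 this follows by summing

$$\|v_{k-1}\|^2=\|u_k+v_k\|^2\ge\|v_k\|^2+\big(1+2s(1-L_D)\big)\|u_k\|^2 .$$

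In Algorithm 2 we have $p_{k-1}=sv_{k-1}-(1+s)v_k$, so

$$\ell^2\|u_{k-1}\|^2\ge\|p_{k-1}\|^2=(1+s)\|v_k\|^2-s\|v_{k-1}\|^2+s(1+s)\|u_k\|^2 .$$

Sum over $i<k\le m$ and use $\sum\|u_k\|^2\le4\sum\|v_k\|^2+2\|v_i\|^2$. This bounds $\big((s+\frac12)^2-\ell^2\big)\sum\|u_k\|^2$ independently of $m$. The coefficient is positive by (10), which proves the claim.

Along the idle continuation, therefore, $r_k\to0$ and $V_k\to J(\theta_i)$. By (12), $J(\theta_i)\le V_i$. ∎

We return to an ordinary run. The function $J$ is coercive, so (12) and Lemma 7 show that $\theta_i$ is bounded and $\sum\delta_i^2<\infty$. By (6), $f_i$ and $\gamma_i$ are bounded too. The sequences $V_i$, $J(\theta_i)$ and $H(f_i,\theta_i)$ have a common limit $J^*$.

To bound the gradient, let $G(X)=2R^T(RX-g)+\lambda\nabla\rho(X)$. Then

$$\nabla J(\theta)=\big(G(X)UZ+2\xi\Lambda,\ (G(X)U)^T\Lambda+2\xi Z\big).$$

Let $G_i=2R^T(RX_i-g)+\beta(X_i-f_{i-1}+\gamma_{i-1})$. Define $G_i^-$ in the same way, with $\Lambda_i\Psi_{i-1}^T$ in place of $X_i$. The optimality conditions of the factor steps are

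$$G_i^-UZ_{i-1}=-2\xi\Lambda_i,\qquad(G_iU)^T\Lambda_i=-2\xi Z_i . \tag{13}$$

Since $X_i-f_{i-1}+\gamma_{i-1}=\gamma_i+u_i$, (6) shows that $G_i$ and $G_i^-$ are within $Cr_i$ of $G(X_i)$. Hence

$$\|\nabla J(\theta_i)\|\le Cr_i, \tag{14}$$

where $C$ depends on the run only through a bound on iterates $i-1$ and $i$. Together with (6), this proves Part (i).

For Part (ii), $J$ is definable and equals $J^*$ on the compact set of accumulation points of $\theta_i$. We use the uniform KL inequality [14], [15, Lemma 6]. It provides $\bar e>0$ and a continuous concave $\chi:[0,\bar e)\to[0,\infty)$, of class $C^1$ with $\chi'>0$ on $(0,\bar e)$, such that

$$\chi'(J(\theta)-J^*)\,\|\nabla J(\theta)\|\ge1$$

whenever $\theta$ is near that set and $0<J(\theta)-J^*<\bar e$.

Let $e_i=V_i-J^*$. If some $e_i=0$, the iterates are eventually constant. Otherwise, by Lemma 7, either $J(\theta_i)-J^*\ge e_i/2$ or $e_i\le Cr_i^2$. In both cases the concave function $\chi_1(e)=\chi(e/2)+\sqrt e$ satisfies $C\chi_1'(e_i)r_i\ge1$ for large $i$. Thus (12) gives

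$$\delta_{i+1}^2\le Cr_i\big(\chi_1(e_i)-\chi_1(e_{i+1})\big),$$

and consequently

$$\delta_{i+1}\le\tfrac14(\delta_i+\delta_{i-1})+C\big(\chi_1(e_i)-\chi_1(e_{i+1})\big).$$

Summation gives $\sum\delta_i<\infty$, and (6) gives $\sum\|v_i\|<\infty$. ∎

### B. Proof of Theorem 2

The denoisers below apply one scalar function to every pixel, so the gradient rule holds with $\rho$ defined by integration. We keep $s=\lambda/\beta$, and a prime on a sequence again denotes a delay.

**Case 1: $\beta\le2\lambda(L_D-1)$.** Here $\kappa=1+\frac1{2s}\le L_D$. Take $n=d=K=1$, $U=(1,1)^T/\sqrt2$, $R=\mathrm{Id}$ and $g=(1+\lambda/2+\xi/\sqrt2)(1,1)$.

For $|z-1|\le\epsilon$, set $D(z)=\kappa(z-1)$ in Algorithm 1 and $D(z)=-\kappa(z-1)$ in Algorithm 2. Set $D(z)=0$ for $|z-1|\ge2\epsilon$, and interpolate linearly. This denoiser is $\kappa$-Lipschitz and, for small $\epsilon$, strongly passive. The $f$-subproblem is strongly convex because $s(1-\kappa)=-\frac12$.

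The point $\Lambda=Z=2^{1/4}$, $f=(1,1)$, $\gamma=(s,s)$ is stationary. Start there, but add a small nonzero multiple of $(1,-1)$ to $\gamma_0$. The factor steps depend on $(f,\gamma)$ only through $(f-\gamma)U$. So, while $f_i$ stays in the affine region of $D$, the factors do not move and $f_i=(1,1)+e_i(1,-1)$, with $e_0=0$ and $e_1\ne0$.

For $i\ge2$, (5) and the dual update give $e_i=-e_{i-1}$ in Algorithm 1. In Algorithm 2 they give

$$(1+s)e_i+\tfrac12e_{i-1}-(s+\tfrac12)e_{i-2}=0,$$

so $e_i$ is a nonzero multiple of $(-1)^i-\big(\frac{s+1/2}{s+1}\big)^i$. In both cases a small enough perturbation stays in the affine region, and $f_i-X_i\not\to0$.

**Case 2: $\beta$ is below the second entry of the maximum in (2) or (3).** Choose $L_0\in(0,L_D)$ so that this remains true with $L_0$ in place of $L_D$. Put $\ell=sL_0$ and $b=s+\ell$. We construct a periodic run in four steps.

*Step 1: A linear oscillation.* Consider sequences $x_i=\operatorname{Re}(\hat xw^{-i})$ with $w=e^{-\mathbf i\omega}$. A delay multiplies $\hat x$ by $w$. For a linear denoiser with slope $-L_0$, (5) and the dual update read

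$$\hat\gamma=A\hat f,\qquad\hat X=(1+(1-w)A)\hat f,$$

where $A=b$ in Algorithm 1 and $A=s+\ell w$ in Algorithm 2. The sequence $t=f-\gamma$ then satisfies $w\hat t=h(w)\hat X$, where

$$h(w)=\frac{w(1-A)}{1+(1-w)A}.$$

Let $h_0=h(1)=1-b$ and $h_1=\partial_wh(1)=1-b^2-\partial_wA$. For either algorithm, the assumption on $\beta$ is precisely

$$m_0:=2h_0-4h_1=4b^2-2b-2+4\,\partial_wA>1 .$$

We seek real numbers $m>1$ and $c>0$, and sinusoids $x,y,\tau$ with $w\hat\tau=h(w)(\hat x+\hat y)$, such that

$$mx+(m-c)y'-\tau'=0,\qquad(m-c)x+my-\tau'=0. \tag{15}$$

The determinant of this system in $(\hat x,\hat y)$ is

$$\Pi=(m-h)^2-\big((m-c)w-h\big)(m-c-h).$$

At $w=1$ it equals $c\,(2(m-h_0)-c)$. On the line $c=2(m-h_0)$ we have $\partial_w\Pi(1)=(m-h_0)(m_0-m)$.

The pair $(\operatorname{Re}\Pi,\operatorname{Im}\Pi/\omega)$ extends smoothly to $\omega=0$, where it equals $(\Pi(1),-\partial_w\Pi(1))$. Since $m_0-h_0>0$, it has a nondegenerate zero at $(m,c)=(m_0,2(m_0-h_0))$. By the implicit function theorem, $\Pi=0$ has a solution with $m>1$ and $c>0$ for $\omega=2\pi/N$ and every large integer $N$.

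The corresponding null vector has $\hat x/\hat y\to1$ as $N\to\infty$. Fix a large $N$, so that $\hat X=\hat x+\hat y\ne0$. Choose the phase of the null vector so that the associated sinusoid $\operatorname{Re}(\hat fw^{-i})$ takes $N$ distinct values.

*Step 2: Exact factor steps.* Take $n=P=d=2$, $K=1$ and $U=I$. For now, allow separate penalties $\frac{\xi_1}2\|\Lambda\|^2+\frac{\xi_2}2\|\Psi\|^2$ in $\mathcal L_\beta/\beta$.

Let $M$ be a matrix with all entries greater than $1$, and let $B$ be any matrix. With a diagonal $R$ and a suitable $g$, the data term divided by $\beta$ is $\frac12\sum_{k,l}(M_{kl}-1)X_{kl}^2-\langle B,X\rangle$ plus a constant. Writing $\circ$ for the entrywise product, the factor steps are then equivalent to

$$\begin{aligned}\big(M\circ(\Lambda\Psi'^T)-B-t'\big)\Psi'+\xi_1\Lambda&=0,\\ \big(M\circ(\Lambda\Psi^T)-B-t'\big)^T\Lambda+\xi_2\Psi&=0.\end{aligned} \tag{16}$$

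For small $\epsilon>0$, choose $\xi_1=\epsilon(1+\nu)$, $\xi_2=\epsilon$, and

$$M=\begin{pmatrix}\epsilon^{-6}&2\\2&m\end{pmatrix},\qquad B=\begin{pmatrix}\epsilon^{-4}+c\epsilon^{-2}&-c/\epsilon\\-c/\epsilon&m+c-t_*+\epsilon\end{pmatrix}.$$

We look for $N$-periodic sequences of the form

$$\Lambda=\begin{pmatrix}\epsilon+\epsilon^4a\\1+\epsilon x\end{pmatrix},\qquad\Psi=\begin{pmatrix}\epsilon+\epsilon^4k\\1+\epsilon y\end{pmatrix},\qquad t_{22}=t_*+\epsilon\tau .$$

The constant $t_*$ cancels from (16) and is chosen in Step 3. In the three entries other than $(2,2)$, let $f$ be the unique periodic solution of $(1+s)f-sf'=X$, and set $\gamma=sf$ and $t=(1-s)f$. These entries are $O(\epsilon)$. They satisfy the dual update, and they satisfy (5) for any denoiser that vanishes near zero.

The matrix in parentheses in the first line of (16) is

$$\begin{pmatrix}-c\epsilon^{-2}+\epsilon^{-1}(a+k')+O(\epsilon^2)&c/\epsilon+O(\epsilon)\\c/\epsilon+O(\epsilon)&-c+\epsilon\big(m(x+y')-\tau'-1\big)+O(\epsilon^2)\end{pmatrix}.$$

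The matrix in the second line is the same, with $k,y$ in place of $k',y'$. After dividing the second component of each line by $\epsilon$, system (16) becomes

$$\begin{aligned}a+k'+cy'&=O(\epsilon),&\qquad mx+(m-c)y'-\tau'+\nu&=O(\epsilon),\\a+k+cx&=O(\epsilon),&(m-c)x+my-\tau'&=O(\epsilon).\end{aligned} \tag{17}$$

Each remainder is $\epsilon$ times a polynomial in $\epsilon$ and the unknowns.

Keep $y$ from Step 1. The $4N$ unknowns are $x,\tau,a,k$ and the scalar $\nu$, with $k$ restricted to have mean zero. At $\epsilon=0$, the sinusoids of (15) solve (17) with $\nu=0$. The equation $k-k'=c(y'-x)$ is solvable because its right side has mean zero, and it then determines $a$.

The linear system at $\epsilon=0$ is nonsingular. Indeed, its homogeneous version gives $cx+\nu=0$ and $k-k'+cx=0$. Averaging over a period yields $\nu=0$, and then all unknowns vanish. The implicit function theorem therefore gives an exact solution of (17) for small $\epsilon$, within $O(\epsilon)$ of the sinusoidal one. In particular $\xi_1>0$.

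*Step 3: The denoiser.* In entry $(2,2)$, let $\gamma$ be the periodic solution of $2\gamma-\gamma'=X-t$, and put $f=t+\gamma$. The dual update then holds. Omitting the entry index,

$$f_i=1+\epsilon\operatorname{Re}(\hat fw^{-i})+O(\epsilon^2).$$

These $N$ points do not depend on $t_*$, and their spacing is of order $\epsilon$.

Equation (5) prescribes the value of $D(f_i)$. It is $f_i-\gamma_i/s$ in Algorithm 1 and $f_{i+1}-\gamma_{i+1}/s$ in Algorithm 2. Changing $t_*$ shifts all these values equally. Choose $t_*=1-s+O(\epsilon)$ so that $D(f_0)=0$. By Step 1, the prescribed values are then

$$D(f_i)=-L_0(f_i-f_0)+O(\epsilon^2).$$

Interpolate them linearly, with $D=0$ outside $(\frac12,\frac32)$. Every slope is $-L_0+O(\epsilon)$ or $O(\epsilon)$, and $|D|=O(\epsilon)$. For small $\epsilon$, the denoiser is thus $L_D$-Lipschitz and strongly passive, and $\rho$ is convex.

We now have a uniquely defined periodic run. Since $(1-w)A\hat f\ne0$, the residual $X_i-f_i=\gamma_i-\gamma_{i-1}$ is not identically zero.

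*Step 4: Initialization and scaling.* We next enter this cycle from a point with $f_0=X_0$. Let $p=f_0^T\Lambda_1$, computed on the cycle. Both $p$ and $\Lambda_1$ are entrywise asymptotic to $(\epsilon,1)^T$.

Keep $\gamma_0$, and use the new initial values $\Psi_0=\alpha p$, $\Lambda_0=z/\alpha$ and $f_0=zp^T$, where

$$\|p\|^2z=\big(\alpha M\circ(\Lambda_1p^T)-B+\gamma_0\big)p+\xi_1\Lambda_1/\alpha .$$

The first line of (16) then holds at $i=1$ with the same $\Lambda_1$. The second line involves $f_0$ only through $f_0^T\Lambda_1$, so it is unchanged provided $z^T\Lambda_1=1$.

This condition is a quadratic equation $c_2\alpha^2-c_1\alpha+c_3=0$, with $c_1\sim c_2\sim\epsilon^{-2}$ and $c_3\sim\epsilon$. It has a root $\alpha\sim\epsilon^3$, for which $z\sim(-\epsilon^{-3},\epsilon^{-2})^T$. All entries of the new $f_0$ then lie outside $(\frac12,\frac32)$. So $D(f_0)=0$, as on the cycle, and both algorithms reproduce the cycle from $i=1$ on.

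Finally, multiply $\Lambda$ by $\sqrt{2\xi/(\beta\xi_2)}$ and $\Psi$ by $\sqrt{2\xi/(\beta\xi_1)}$. Multiply $f,\gamma,g$ by the product $\sigma$ of these two numbers, and replace $D$ by $\sigma D(\cdot/\sigma)$. This maps runs to runs and makes both factor weights equal to $\xi$. It preserves the Lipschitz constant and strong passivity. ∎

### C. Proof of Theorem 3

Let $\Phi$ denote one iteration. For Algorithm 2 it acts on the state $(Z,f,\gamma)$. For Algorithm 1 we have $\gamma=\nabla\varphi(f)$ after the first iteration, and $\Phi$ acts on $(Z,f)$. Every stationary solution gives a fixed point of $\Phi$. If $D$ is $C^1$, so is $\Phi$.

**Lemma 8.** *For any null set of states, almost every initialization avoids that set at all iterations $i\ge1$.*

*Proof.* Call a locally Lipschitz map of $\mathbb R^m$ to itself *regular* if its Jacobian is invertible almost everywhere. By the area formula, preimages of null sets under a regular map are null.

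The factor steps are rational functions of $Z$ and $t=f-\gamma$, with no real poles. With $B=(2R^Tg+\beta t)U$, (13) gives, near $Z=0$,

$$Z^+=\frac{B^TB}{4\xi^2}Z+O(\|Z\|^2),\qquad X^+=O(\|Z\|^2). \tag{18}$$

Since $d\le n$, the matrix $B^TB$ is invertible for almost every $t$.

For Algorithm 2, fix $(f,\gamma)$ such that $D$ is differentiable at $f$. The Jacobian determinant of $\Phi$ is then rational in $Z$. At $Z=0$ the Jacobian is block diagonal, by (18). The first block is multiplication by $B^TB/(4\xi^2)$, and the second is the derivative of

$$(f,\gamma)\mapsto\tfrac1{1+s}\big(sD(f)+\gamma,\ s(\gamma-D(f))\big).$$

By nondegeneracy, both blocks are invertible for almost every $(f,\gamma)$. For each such pair the determinant is a nonzero rational function of $Z$. Fubini's theorem shows that $\Phi$ is regular.

For Algorithm 1, nondegeneracy says that $\nabla\varphi$ and $f\mapsto t=f-\nabla\varphi(f)$ are both regular. The same argument therefore shows that $(Z,f)\mapsto(Z^+,X^++\nabla\varphi(f))$ is regular. To obtain $\Phi$, apply the bi-Lipschitz map $(\mathrm{Id}+\nabla\varphi)^{-1}$ to the second component. Hence preimages of null sets under $\Phi$ are null. The first iteration is handled in the same way: for each fixed $f_0$, the map $(Z_0,\gamma_0)\mapsto(Z_1,X_1+\gamma_0)$ is regular.

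A countable union over $i$ completes the proof. ∎

We also use the standard cone argument from stable-manifold theory.

**Lemma 9.** *Let the matrix $A$ have spectral radius greater than one. Split $x=x^u+x^c$ along its generalized eigenspaces of modulus $>1$ and $\le1$. There are a norm and $\eta>0$ with the following property: if $x_{k+1}=A_kx_k$, $\|A_k-A\|\le\eta$ and $\|x_0^u\|>\|x_0^c\|$, then $x_k$ is unbounded.*

*Proof.* Choose $1<\alpha_1<\alpha_2$ and norms on the two subspaces such that $\|Ax^c\|\le\alpha_1\|x^c\|$ and $\|Ax^u\|\ge\alpha_2\|x^u\|$. Use the maximum of the two norms, and set $\eta=(\alpha_2-\alpha_1)/2$. By induction, $\|x_{k+1}^u\|\ge\frac{\alpha_1+\alpha_2}2\|x_k^u\|\ge\|x_{k+1}^c\|$. ∎

**Lemma 10.** *Let $D$ be $C^1$. At a stationary solution where $\mathcal H=\nabla^2J(\theta^*)$ has a negative eigenvalue, the Jacobian of $\Phi$ has spectral radius greater than one.*

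*Proof.* Choose $\vartheta$ with $\langle\vartheta,\mathcal H\vartheta\rangle=-2$. Start at $\theta_0=\theta^*+\epsilon\vartheta$, $f_0=X_0$ and $\gamma_0=\nabla\varphi(f_0)$. Perform two idle iterations, and then ordinary ones. The idle iterations change nothing, so $V_2=J(\theta_0)$. By (12) and Lemma 7,

$$J(\theta_k)+\eta\sum_{i\le k}\delta_i^2\le J(\theta^*+\epsilon\vartheta). \tag{19}$$

For fixed $k$, the iterates are $C^1$ functions of $\epsilon$ and equal the stationary solution at $\epsilon=0$. Let $\dot\theta_k$ be the derivative there, and let $\dot\delta_i=\lim_{\epsilon\downarrow0}\delta_i/\epsilon$. Comparing terms of order $\epsilon^2$ in (19) gives

$$\Sigma_k:=1+\eta\sum_{i\le k}\dot\delta_i^2\le-\tfrac12\langle\dot\theta_k,\mathcal H\dot\theta_k\rangle\le C\|\mathcal H\dot\theta_k\|^2 .$$

The last inequality follows by diagonalizing $\mathcal H$.

Dividing (14) by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\|\mathcal H\dot\theta_k\|\le C(\dot\delta_k+\dot\delta_{k-1})$. This constant is independent of $k$, because each fixed iterate tends to the same stationary solution. Hence $\Sigma_k\le C(\Sigma_k-\Sigma_{k-2})$ for $k\ge3$, and $\Sigma_k$ grows exponentially.

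If the spectral radius were at most one, the derivatives of the states would grow at most polynomially in $k$. So would those of $\Lambda_k$, which is a $C^1$ function of the previous state. Then $\Sigma_k$ would grow at most polynomially, a contradiction. ∎

**Part (i).** Take a small ball around a fixed point covered by Lemma 10. Suppose two orbits stay in this ball forever. Their difference is bounded and obeys a recursion as in Lemma 9, with $A_k$ an averaged Jacobian of $\Phi$. Hence their initial difference satisfies $\|x^u\|\le\|x^c\|$.

The states whose orbits stay in the ball therefore lie on a Lipschitz graph of positive codimension, which is a null set. Countably many of these open balls cover all such fixed points. A run converging to one of those points eventually stays in one of the balls. By Lemma 8, this happens only for a null set of initializations. Theorem 1(ii) now gives Part (i).

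**An optimality certificate.** Assume from here on that $\rho$ is convex. The function

$$F(Y)=\|R(YU^T)-g\|^2+\lambda\rho(YU^T)$$

is convex with an $L_F$-Lipschitz gradient. Write $\theta^*=(\Lambda,Z)$, $Y^*=\Lambda Z^T$ and $\Gamma=\nabla F(Y^*)=G(f^*)U$. Stationarity reads

$$\Gamma Z=-2\xi\Lambda,\qquad\Gamma^T\Lambda=-2\xi Z. \tag{20}$$

It follows that $\Lambda^T\Lambda=Z^TZ$ and $J(\theta^*)=F(Y^*)-\langle\Gamma,Y^*\rangle$. By convexity, $F(Y)\ge J(\theta^*)+\langle\Gamma,Y\rangle$ for every $Y$. Taking $Y=f^\circ U$ gives

$$J(\theta^*)-J^\circ\le\big(\|\Gamma\|_{\rm op}-2\xi\big)\|f^\circ\|_* . \tag{21}$$

**Part (ii).** When $K=d$, Lemma 8 shows that almost every run has $Z_i$ invertible for all $i\ge1$. By (13),

$$Z_i=A_iZ_{i-1},\qquad A_i=\frac{(G_iU)^T(G_i^-U)}{4\xi^2}\longrightarrow\frac{\Gamma^T\Gamma}{4\xi^2}.$$

Suppose $\|\Gamma\|_{\rm op}>2\xi$. For a large $i_0$, choose $y$ such that $Z_{i_0}y$ is a top eigenvector of $\Gamma^T\Gamma$. By Lemma 9, $Z_iy$ is unbounded, which contradicts Theorem 1.

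Thus $\|\Gamma\|_{\rm op}\le2\xi$, and (21) gives $J(\theta^*)=J^\circ=\min J$. The objective of (4) at $f^*$ is at most $J(\theta^*)$, so $f^*$ solves (4).

**Part (iii).** By (21), it suffices to show that $\|\Gamma\|_{\rm op}\le2\xi+L_F\sigma_K(f^*)$. We may assume $\|\Gamma\|_{\rm op}>2\xi$. Let $x,y$ be unit left and right singular vectors with $x^T\Gamma y=-\|\Gamma\|_{\rm op}$.

By (20), $\Gamma\Gamma^T\Lambda=4\xi^2\Lambda$ and $\Gamma^T\Gamma Z=4\xi^2Z$. Hence $x^T\Lambda=0$ and $y^TZ=0$. The eigenvalues of $\Lambda^T\Lambda=Z^TZ$ are $\sigma_1(f^*),\dots,\sigma_K(f^*)$. Let $e$ be a unit eigenvector for the smallest one.

In the direction $(xe^T,ye^T)$, the first variation of $Y$ is $x(Ze)^T+(\Lambda e)y^T$. Its squared norm is $2\sigma_K(f^*)$. The second derivative of $J$ in this direction is therefore at most

$$2L_F\sigma_K(f^*)-2\|\Gamma\|_{\rm op}+4\xi .$$

By Part (i) this quantity is nonnegative, which is the required bound. Finally, $K\sigma_K(f^*)\le\|f^*\|_*$ gives the second inequality in (iii). ∎
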